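\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\Fro}[1]{\lVert #1 \rVert_F}
\newcommand{\Lp}[2]{\lVert #1 \rVert_{L^{#2}}}

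\title{Matched Generators from Few Observations:\\
A Cross Double-Commutator Pencil and Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thornton's double-commutator theorem finds, in a $d$-dimensional space $\B$ of $M\times M$ matrices, the unit generator $A$ that minimizes $\Fro{[R,A]}^2$. It takes the whole covariance $R$ as input, and its guarantee for a sample covariance needs at least of order $M$ observations. We solve the same problem, to additive accuracy, without forming $R$. Each of the two commutators is evaluated on its own half of the sample. From $N$ observations that are linear images of independent sub-Gaussian coordinates, the resulting $d\times d$ pencil returns a generator whose expected excess over the minimum is $O\bigl(\|R\|^2\sqrt{\nu(M+N)\log(ed)}/N\bigr)$. Here $\B$ is arbitrary and $\nu\in[d/M,M]$ is the norm of its Casimir operator. The same bound holds for any Hermitian $R$ accessed through $N$ matrix--vector products. We prove lower bounds for Gaussian data and real symmetric traceless generators, with $d\ge2$ and $M$ large. For $N\le M$, the minimax excess is of order $\min\{1,\sqrt d/N\}$ for every space whose nonzero elements have stable rank comparable to $M$, and within a factor $O(\sqrt{\log d})$ of this for every space with $\nu=O(d/M)$. For tridiagonal matrices it is of order $\min\{1,\sqrt{M\log M}/N\}$. The sample-covariance pencil, in contrast, can return nearly the worst generator whenever $N=o(M)$, already for $d=2$.
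\end{abstract}

\section{Introduction}\label{sec:intro}

The Karhunen--Lo\`eve transform of a covariance $R$ is its eigenbasis. A self-adjoint matrix with simple spectrum that commutes with $R$ supplies such a basis, so one can look for the transform by looking for a structured commuting matrix. Thornton~\cite{thornton} fixes a candidate space $\B=\spn\{B_1,\dots,B_d\}\subseteq\mathbb{C}^{M\times M}$ and studies
\begin{equation}\label{eq:problem}
\lambda_1=\min\bigl\{\Fro{[R,A]}^2:\ A\in\B,\ \Fro{A}=1\bigr\}.
\end{equation}
The main theorem of that paper~\cite[Theorem~7.3]{thornton} obtains the minimizer from a $d\times d$ pencil $(\bM,\mathbf{G})$, the compression of $\ad_R^2$ to $\B$, in $O(d^2M^3+d^3)$ operations. A companion paper~\cite{thornton2} gives the cost $O(dM^3+d^2M^2+d^3)$, and $O(d^2M^2+d^3)$ for sparse generators.

The answer to~\eqref{eq:problem} has $d$ coordinates, but the theorem reads all $M^2$ entries of $R$. If $R$ is replaced by the sample covariance of $N$ observations, the available error bound for the pencil is of order $\|R\|^2\sqrt{M/N}$~\cite[Corollary~9.6]{thornton}. This is vacuous for $N\le M$, the range in which the method is most wanted. We show that the difficulty lies with the estimator, and we determine how many observations the problem itself needs.

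The remedy is to replace $\ad_R^2$ by the symmetrized product of $\ad_S$ and $\ad_T$, where $S$ and $T$ are the sample covariances of the two halves of the data. Neither need be close to $R$. The resulting \emph{cross pencil} $\hM$ nevertheless satisfies, in the sub-Gaussian model of Section~\ref{sec:setup},
\begin{equation}\label{eq:intro-bound}
\E\|\hM-\bM\|\le C\|R\|^2(u+u^2),\qquad u=\frac{\sqrt{\nu\,(M+N)\log(ed)}}{N}
\end{equation}
(Section~\ref{sec:main}). For an orthonormal Hermitian basis, $\nu=\|\sum_jB_j^2\|$. Always $\nu\le M$, and~\eqref{eq:intro-bound} improves on $\sqrt{M/N}$ in the nontrivial range $u\le 1$ once $\nu\log(ed)\ll M$. Many natural candidate spaces have $\nu=O(d/M)$. For these, $u=O(\sqrt{d\log(ed)}/N)$ when $N\le M$. The ambient dimension has dropped out, and far fewer observations than unknown coefficients can suffice.

\subsection{Scope and contributions}

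The Rayleigh--Ritz reduction of~\eqref{eq:problem} is taken from~\cite{thornton}, and the tools of Section~\ref{sec:conc} are adaptations of standard ones. All guarantees are additive, on the scale $\|R\|^2$ of the pencil spectrum. The new results are as follows.

\begin{enumerate}
\item \emph{The double-commutator theorem without the covariance.} For every candidate space, the cross pencil approximates all pencil eigenvalues and the minimum in~\eqref{eq:problem}. No exact symmetry or spectral gap is assumed. The input is $N$ sub-Gaussian observations, or $N$ products with a Hermitian $R$. For sparse generators and $N\le M$, the remaining work is $O(dMN(d+N)+d^3)$ (Section~\ref{sec:main}).

\item \emph{Failure of the sample-covariance pencil.} In an example with two generators, an exact symmetry and a constant gap, the estimator of~\cite{thornton} needs $N=\Omega(M)$. The cross pencil has angular error $O(1/N)$ for $N\le M$ (Section~\ref{sec:plugin}).

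\item \emph{A lower bound for each candidate space.} For every real symmetric traceless space with $d\ge2$ and $\nu=O(d/M)$, and $M$ large, each estimator from Gaussian data has worst-case excess $\Omega(\min\{1,\sqrt d/N\})$. For flat spaces and $N\le M$ the cross pencil attains this order (Section~\ref{sec:lower}).

\item \emph{Sharpness of the general bound.} Both $\sqrt{M\nu}/N$ and $\sqrt{\nu/N}$ are needed in the worst case over spaces with a given bound on $\nu$. The factor $\sqrt{\log d}$ is needed for tridiagonal matrices, even when an exact symmetry is present (Section~\ref{sec:lower}).
\end{enumerate}

\subsection{Related work}

\emph{Commutator estimators.} Minimizing the commutator with an estimated matrix over a linear space predates~\cite{thornton,thornton2}. It was used by Barsotti et al.~\cite{barsotti} and by De Castro, Espinasse and Rochet~\cite{decastro}. The latter prove support recovery when the estimate is accurate in norm, and asymptotic normality in fixed dimension. Graph learning from stationary signals~\cite{segarra,navarro} uses related constraints with sparsity penalties. These analyses pass through the error of the estimated matrix or its eigenvectors, whereas ours bounds the pencil directly. For covariance estimation under a known symmetry, see~\cite{shah}.

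\emph{Unbiased quadratic statistics.} Removing the bias of a quadratic functional by pairing independent observations is a familiar device in covariance testing~\cite{chen,caima}, including in split-sample form~\cite{kim}. Two-term rates of the shape~\eqref{eq:intro-bound} occur in singular subspace estimation~\cite{caizhang}, and a bias-corrected Gram matrix is used for shared subspaces in~\cite{song}. We borrow the device. What we add is its analysis for an arbitrary space of commutators, through $\nu$.

\emph{Matrix chaos.} Iteration of the noncommutative Khintchine inequality goes back to Haagerup and Pisier~\cite{haagerup}; see~\cite{minsker,bandeira} for general bounds. We need logarithms that involve only $d$. We therefore close the iteration by a self-bounding argument in the manner of Rudelson~\cite{rudelson}.

\emph{Sketching.} Our use of random products follows Hutchinson~\cite{hutchinson}. When $R$ can be applied to vectors, Gaussian subspace embeddings~\cite{woodruff} give relative accuracy from a number of products proportional to $d$. A square-root dependence on $d$ appears in~\cite{amsel} for a different task, approximating a matrix by a member of a linear family.

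\emph{Lower bounds.} We use random regression priors with matched variance, as in signal detection~\cite{ingster}, and the information bound on selection bias of Russo and Zou~\cite{russo}. The step specific to this problem is a variance profile that encodes a random element of a prescribed candidate space.

\section{The Cross Pencil and the Casimir Norm}\label{sec:setup}

Write $\|\cdot\|$ for the operator norm and $\langle X,Y\rangle=\Tr(X^HY)$. For a random element $X$ of a normed space, put $\Lp{X}{p}=(\E\|X\|^p)^{1/p}$. A change of basis of $\B$ transforms all pencils by congruence. Except when counting operations, we therefore take the $B_j$ orthonormal, so that the Gram matrix $\mathbf{G}$ is the identity. Let $A(c)=\sum_jc_jB_j$ and
\[
\bM_{ij}=\langle B_i,\ad_R^2B_j\rangle=\langle[R,B_i],[R,B_j]\rangle .
\]
Then $c^H\bM c=\Fro{[R,A(c)]}^2$, and the eigenvalues of $\bM$ satisfy $0\le\lambda_1\le\dots\le\lambda_d\le4\|R\|^2$. A \emph{unit} generator has Frobenius norm one, and its \emph{excess residual} is
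\[
\exc(A)=\Fro{[R,A]}^2-\lambda_1 .
\]

\begin{definition}[Casimir norm, imbalance and flatness]\label{def:nu}
Set
\[
\nu=\max\Bigl\{\Bigl\|\sum_jB_jB_j^H\Bigr\|,\ \Bigl\|\sum_jB_j^HB_j\Bigr\|\Bigr\},\qquad
\kappa=\frac{M\nu}{d},\qquad
\mu=M\max_{A\in\B\setminus\{0\}}\frac{\|A\|^2}{\Fro{A}^2}.
\]
We call a class of spaces \emph{balanced} if $\kappa$ is bounded on it, and \emph{flat} if $\mu$ is bounded on it.
\end{definition}

The two sums do not depend on the orthonormal basis. They have trace $d$, increase with $\B$, and equal $MI$ for the full matrix space. Also $\|B_j\|^2\le\mu/M$, and $\sum_j|(B_j)_{ab}|^2=\max_{|c|=1}|A(c)_{ab}|^2\le\mu/M$ for each entry $(a,b)$. Hence
\begin{equation}\label{eq:elementary}
d/M\le\nu\le M,\qquad 1\le\kappa\le\mu,\qquad d\le\mu M .
\end{equation}

\begin{example}[Balanced spaces]\label{ex:spaces}
The span of mutually orthogonal unitary matrices, such as distinct cyclic shifts, has $\kappa=1$. By Schur's lemma, so does the span of an irreducible Lie subalgebra of $\mathfrak{u}(M)$. For symmetric tridiagonal matrices the standard basis gives $\nu\le2$. The traceless subspace $\mathcal{T}_0$, which omits the trivial solution $I$, has $d=2M-2$ and $\nu\le2$. It is balanced but not flat.
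\end{example}

\begin{definition}[Probe model]\label{def:probe}
Let $R\ne0$ be Hermitian, and write $R=PQ^H$ with $P,Q\in\mathbb{C}^{M\times\ell}$ and $\|P\|\|Q\|=\|R\|$. Let $z\in\mathbb{R}^\ell$ have independent coordinates with mean zero, variance one and $\E e^{z_a^2/k_0^2}\le2$. A \emph{probe} is the pair $(Pz,Qz)$. Put
\[
r=\max\bigl\{\Fro{P}^2/\|P\|^2,\ \Fro{Q}^2/\|Q\|^2\bigr\}\le M .
\]
\end{definition}

Two cases matter. If $P=Q$, a probe is an \emph{observation} $x=Pz$ with covariance $R$, and $r=\Tr R/\|R\|$. Every centered Gaussian vector, real or complex, has this form. If $P=R$ and $Q=I$, a probe is one \emph{product} of $R$ with a random vector, and $R$ need not be positive. Below, $C$ denotes a constant depending only on $k_0$, which may change from line to line.

\begin{definition}[Cross pencil]\label{def:cross}
Take $N=2n$ independent probes, and let $Z,Z'\in\mathbb{R}^{\ell\times n}$ hold the vectors $z$ of the two halves. Put $S=PZZ^\top Q^H/n$ and $T=PZ'Z'^\top Q^H/n$, and define the Hermitian matrix
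\[
\hM_{ij}=\tfrac12\langle[S,B_i],[T,B_j]\rangle+\tfrac12\langle[T,B_i],[S,B_j]\rangle .
\]
Its eigenvalues are $\widehat\lambda_1\le\dots\le\widehat\lambda_d$. The estimated generator is $\hA=A(\widehat c)$, where $\widehat c$ is a unit eigenvector for $\widehat\lambda_1$.
\end{definition}

By independence, $\E\hM=\bM$. Unlike $\bM$, the cross pencil may be indefinite.

\section{Concentration for Families of Matrices}\label{sec:conc}

Let $U,V$ be independent real standard Gaussian $\ell\times n$ matrices. We use two Gaussian estimates. The first concerns fixed $d\times d$ matrices $X_a$ and independent standard Gaussians $g_a$. With $\sigma^2=\max\{\|\sum X_aX_a^H\|,\|\sum X_a^HX_a\|\}$, one has $\mathbb{P}(\|\sum g_aX_a\|\ge t)\le2de^{-t^2/2\sigma^2}$~\cite{tropp}. Integration gives
\begin{equation}\label{eq:nck}
\Bigl\|\sum_ag_aX_a\Bigr\|_{L^p}\le C\sqrt p\,\sigma\qquad(p\ge\log(ed)).
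\end{equation}
The second follows from Chevet's inequality and Gaussian concentration~\cite{ledoux,vershynin}:
\begin{equation}\label{eq:chevet}
\Lp{PU}{p}\le C\bigl(\Fro{P}+(\sqrt n+\sqrt p)\|P\|\bigr)\qquad(p\ge1).
\end{equation}

\begin{lemma}[Comparison and decoupling]\label{lem:decouple}
Let $\Lambda$ be a linear map from real matrices of the appropriate size to a normed space. For $p\ge1$,
\[
\Lp{\Lambda(Z)}{p}\le C\Lp{\Lambda(U)}{p},\qquad
\Lp{\Lambda(ZZ^\top-nI)}{p}\le C\Lp{\Lambda(UV^\top)}{p}.
\]
\end{lemma}

\begin{proof}
We use symmetrization and the contraction principle~\cite[Lemmas~6.3 and~4.6]{ledoux} in the following form. Let $\xi_i$ be independent and centered, and $\eta_i$ independent and symmetric, with $\mathbb{P}(|\xi_i|>t)\le k\,\mathbb{P}(k|\eta_i|>t)$ for all $t>0$. Then $\Lp{\sum\xi_ix_i}{p}\le C_k\Lp{\sum\eta_ix_i}{p}$ for all vectors $x_i$. This gives the first inequality.

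The variables $Z_{al}^2-1$ have exponential tails, which are dominated in this sense by those of $U_{al}V_{al}$. So the contribution of the diagonal part of $ZZ^\top-nI$ is at most $C$ times that of the diagonal part of $UV^\top$. The off-diagonal part is a quadratic form without square terms. Decoupling~\cite[Section~6.1]{vershynin} replaces it by the off-diagonal part of $ZZ'^\top$ at the cost of a factor $4$. Two uses of the first inequality then replace $Z,Z'$ by $U,V$.

Finally, the diagonal part of $UV^\top$ is the average of $(DU)(DV)^\top$ over diagonal sign matrices $D$, and each term has the law of $UV^\top$. The diagonal and off-diagonal parts thus contribute at most one and two times $\Lp{\Lambda(UV^\top)}{p}$.
\end{proof}

A \emph{family} is a $d$-tuple $K=(K_j)$ of matrices of a common size. Write $K(c)=\sum c_jK_j$, $KZ=(K_jZ)$ and $K^H=(K_j^H)$, and let $\col_i$ denote vertical stacking over $i$. Define
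\[
\alpha(K)=\max_{|c|=1}\Fro{K(c)},\qquad
\beta(K)=\max\Bigl\{\Bigl\|\sum_jK_jK_j^H\Bigr\|,\ \Bigl\|\sum_jK_j^HK_j\Bigr\|\Bigr\}^{1/2}.
\]
Both are norms, and both are unchanged by $K\mapsto K^H$. The family $B=(B_j)$ has $\alpha=1$ and $\beta=\sqrt\nu$.

\begin{lemma}[Products of families]\label{lem:calculus}
For families $K,L$ and matrices $W_1,W_2$ of compatible sizes:
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] passing from $K$ to $(W_1K_jW_2)_j$ multiplies $\alpha$ and $\beta$ by at most $\|W_1\|\|W_2\|$;
\item[(ii)] each of the families $(\col_i(L_iK_j))_j$ and $(\col_i(K_jL_i))_j$ has $\alpha\le\alpha(K)\beta(L)$ and $\beta\le\beta(K)\beta(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear for $\alpha$. It holds for $\beta$ because $\beta(K)$ is the larger of the norms of the block row and the block column formed by the $K_j$. For (ii), put $\mathbf{L}=\col_i(L_i)$, so that $\|\mathbf{L}\|\le\beta(L)$. The first family is $(\mathbf{L}K_j)$, and (i) applies. The second is $((I_d\otimes K_j)\mathbf{L})$. Tensoring with $I_d$ preserves $\beta$, which gives the bound on $\beta$. The bound on $\alpha$ follows from
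\[
\sum_i\Fro{K(c)L_i}^2=\Tr\Bigl(K(c)\sum_iL_iL_i^H\,K(c)^H\Bigr)\le\beta(L)^2\Fro{K(c)}^2 .\qedhere
\]
\end{proof}

A $d\times d$ array $H=(H_{ij})$ of $\ell\times\ell$ matrices determines two families, $H'=(\col_i(H_{ij}))_j$ and $H''=(\col_j(H_{ij}))_i$. Put $\alpha_H=\max\{\alpha(H'),\alpha(H'')\}$, and define $\beta_H$ likewise.

\begin{lemma}[Linear and quadratic forms]\label{lem:forms}
Let $p\ge\log(ed)$. For every family $K$ of matrices with $\ell$ columns and every array $H$,
\begin{align}
\Lp{\alpha(KZ)}{2p}&\le C\bigl(\sqrt n\,\alpha(K)+\sqrt p\,\beta(K)\bigr),\label{eq:linear}\\
\bigl\|\bigl[\Tr\bigl(H_{ij}(ZZ^\top-nI)\bigr)\bigr]_{ij}\bigr\|_{L^p}&\le C\bigl(\sqrt{np}\,\alpha_H+p\,\beta_H\bigr).\label{eq:quadratic}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decouple}, the left side of~\eqref{eq:quadratic} is at most $C$ times the $L^p$ norm of $[\Tr(V^\top H_{ij}U)]_{ij}$. Given $U$, this matrix is a Gaussian series in the $V_{al}$, with coefficients $X_{al}=[(H_{ij}U)_{al}]_{ij}$. Since
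\[
\sum_{a,l}|X_{al}c|^2=\sum_i\Bigl\|\sum_jc_jH_{ij}U\Bigr\|_F^2=\Fro{H'(c)U}^2,
\]
one of its variance parameters is $\alpha(H'U)^2$. In the same way the other is $\alpha(H''U)^2$. Thus~\eqref{eq:nck} gives
\begin{equation}\label{eq:step}
\bigl\|\bigl[\Tr\bigl(H_{ij}(ZZ^\top-nI)\bigr)\bigr]_{ij}\bigr\|_{L^p}
\le C\sqrt p\,\bigl(\Lp{\alpha(H'U)}{p}+\Lp{\alpha(H''U)}{p}\bigr).
\end{equation}

Write $w(K)=\sqrt n\,\alpha(K)+\sqrt p\,\beta(K)$. Let $\vartheta$ be the supremum of $\Lp{\alpha(KU)}{2p}/w(K)$ over all nonzero families with $\ell$ columns and any number of rows. It is finite, because $\alpha(KU)\le\alpha(K)\|U\|$.

Fix such a $K$ and take $H_{ij}=K_i^HK_j$. Then $\alpha(KU)^2$ is the norm of the Gram matrix $[\Tr(H_{ij}UU^\top)]_{ij}$, whose mean has norm $n\alpha(K)^2$. The families $H',H''$ again have $\ell$ columns, and Lemma~\ref{lem:calculus}(ii) gives $w(H'),w(H'')\le\beta(K)w(K)$. Applying~\eqref{eq:step} with a Gaussian matrix in place of $Z$,
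\[
\Lp{\alpha(KU)}{2p}^2\le n\alpha(K)^2+C\vartheta\sqrt p\,\beta(K)\,w(K)\le(1+C\vartheta)\,w(K)^2 .
\]
Hence $\vartheta^2\le1+C\vartheta$, and $\vartheta$ is bounded by an absolute constant. Lemma~\ref{lem:decouple} transfers the bound from $U$ to $Z$, which proves~\eqref{eq:linear}. Inserting the Gaussian bound in~\eqref{eq:step} proves~\eqref{eq:quadratic}.
\end{proof}

\section{The Cross Double-Commutator Theorem}\label{sec:main}

\begin{theorem}[Cross double-commutator eigenvalue problem]\label{thm:main}
Let $\B\subseteq\mathbb{C}^{M\times M}$ be any $d$-dimensional space, and form $\hM$ from $N$ probes of a Hermitian $R$ as in Definitions~\ref{def:probe} and~\ref{def:cross}. For every $p\ge\log(ed)$,
\begin{equation}\label{eq:main}
\Lp{\hM-\bM}{p}\le C\|R\|^2(u+u^2),\qquad u=\frac{\sqrt{\nu p\,(r+N+p)}}{N}.
\end{equation}
Consequently $\Lp{\exc(\hA)}{p}\le C\|R\|^2\min\{1,u\}$.
\end{theorem}

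\begin{proof}
Rescale so that $\|P\|=\|Q\|=\|R\|=1$. For a matrix $W$ define
\[
D(W)_{ij}=\langle[W,B_i],[T-R,B_j]\rangle .
\]
Then $\hM-\bM$ is the Hermitian part of $D(S)+[\langle[S-R,B_i],[R,B_j]\rangle]_{ij}$. The adjoint of the second summand has the law of $D(R)$. It suffices to bound $D(R)$ and $D(S)$.

\emph{Step 1: a fixed first factor.} Cyclicity of the trace gives
\[
D(W)_{ij}=\frac1n\Tr\bigl(Q^HJ_{ij}P\,(Z'Z'^\top-nI)\bigr),
\]
where
\[
J_{ij}=B_jB_i^HW^H-B_jW^HB_i^H-B_i^HW^HB_j+W^HB_i^HB_j .
\]
We apply~\eqref{eq:quadratic} to each of the four terms. By Lemma~\ref{lem:calculus}(i), the factors $Q^H$ and $P$ do not increase $\alpha$ or $\beta$. Each remaining family has as its $j$th member the stack, over $i$, of a product of the three letters $K_j$, $L_i$, $W^H$ in a fixed order. Here $(K,L)$ is $(B,B^H)$ or $(B^H,B)$. Let $\omega(W)$ be the largest value of $\alpha$ among these twelve possible families.

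Absorb $W^H$ into an adjacent letter and use Lemma~\ref{lem:calculus}. This shows that each family has $\beta\le\nu\|W\|$, and that $\omega(W)\le\sqrt\nu\,\|W\|$. Therefore
\begin{equation}\label{eq:DW}
\Lp{D(W)}{p}\le C\Bigl(\sqrt{\frac pn}\,\omega(W)+\frac{\nu p}{n}\|W\|\Bigr).
\end{equation}
Since $\sqrt{\nu p/n}\le\sqrt2\,u$, we obtain $\Lp{D(R)}{p}\le C(u+u^2)$.

\emph{Step 2: the random first factor.} Put $\zeta=\sqrt{r+n+p}$. By~\eqref{eq:chevet} and Lemma~\ref{lem:decouple}, both $\Lp{PZ}{2p}$ and $\Lp{QZ}{2p}$ are at most $C\zeta$. Hence
\begin{equation}\label{eq:Snorm}
\Lp{S}{p}\le C\zeta^2/n .
\end{equation}
The estimate $\omega(S)\le\sqrt\nu\|S\|$ is too weak when $n<r$. We improve it using the factorization $S^H=(QZ)(PZ)^H/n$. For the three orders in which $K$ stands to the right of $S^H$,
\begin{align*}
n^2\sum_i\Fro{L_iS^HK(c)}^2&\le\|QZ\|^2\;\nu\,\Fro{K(c)^HPZ}^2,\\
n^2\sum_i\Fro{S^HK(c)L_i}^2&\le\|QZ\|^2\;\nu\,\Fro{K(c)^HPZ}^2,\\
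n^2\sum_i\Fro{S^HL_iK(c)}^2&\le\|QZ\|^2\sum_i\Fro{K(c)^HL_i^HPZ}^2 .
\end{align*}
For $|c|=1$, each right side is at most $\|QZ\|^2\alpha(\widetilde KZ)^2$, where $\widetilde K_j$ is $\sqrt\nu K_j^HP$ or $\col_i(K_j^HL_i^HP)$. These families are deterministic. By Lemma~\ref{lem:calculus} they have $\alpha\le\sqrt\nu$ and $\beta\le\nu$. The other three orders reduce to these on taking adjoints, which exchanges $P$ with $Q$ and $B$ with $B^H$. The Cauchy--Schwarz inequality and~\eqref{eq:linear} now give
\begin{equation}\label{eq:omegaS}
\Lp{\omega(S)}{p}\le\frac{C\zeta}{n}\bigl(\sqrt{\nu n}+\nu\sqrt p\bigr).
\end{equation}

\emph{Step 3: conclusion.} As $S$ is independent of $Z'$, we may apply~\eqref{eq:DW} conditionally on $S$. With~\eqref{eq:Snorm} and~\eqref{eq:omegaS},
\[
\Lp{D(S)}{p}\le C\Bigl[\frac{\zeta\sqrt{\nu p}}{n}\Bigl(1+\sqrt{\frac{\nu p}{n}}\Bigr)+\frac{\zeta^2\nu p}{n^2}\Bigr]\le C(u+u^2).
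\]
This proves~\eqref{eq:main}. The last assertion follows from the two bounds $\exc(\hA)\le2\|\hM-\bM\|$ and $\exc(\hA)\le4\|R\|^2$.
\end{proof}

Taking $p=\log(ed)\le2M$ gives~\eqref{eq:intro-bound}. Larger $p$ gives a high-probability statement.

\begin{corollary}[Sample complexity]\label{cor:sample}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon,\eta\in(0,1)$ and $p=\log(ed/\eta)$. Suppose that
\begin{equation}\label{eq:N}
N\ge C\Bigl(\frac{\sqrt{\nu p\,(r+p)}}{\varepsilon}+\frac{\nu p}{\varepsilon^2}\Bigr).
\end{equation}
Then, with probability at least $1-\eta$:
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] $|\widehat\lambda_k-\lambda_k|\le\varepsilon\|R\|^2$ for every $k$;
\item[(ii)] $\exc(\hA)\le2\varepsilon\|R\|^2$;
\item[(iii)] if $\gamma=\lambda_2-\lambda_1>0$ and $A^\ast$ solves~\eqref{eq:problem}, then $\sin\angle(\hA,A^\ast)\le2\varepsilon\|R\|^2/\gamma$.
\end{enumerate}
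\end{corollary}

\begin{proof}
Under~\eqref{eq:N}, the right side of~\eqref{eq:main} is at most $\varepsilon\|R\|^2/e$. By Markov's inequality, $\|\hM-\bM\|\le\varepsilon\|R\|^2$ outside an event of probability at most $e^{-p}\le\eta$. This gives (ii), and Weyl's inequality gives (i). Part (iii) follows from
\begin{equation}\label{eq:angle}
\gamma\sin\angle(\hA,A^\ast)\le|(\bM-\lambda_1I)\widehat c\,|\le\|\hM-\bM\|+|\widehat\lambda_1-\lambda_1|\le2\|\hM-\bM\|.\qedhere
\end{equation}
\end{proof}

For flat spaces the logarithm can be removed.

\begin{corollary}[Flat candidate spaces]\label{cor:flat}
In the setting of Theorem~\ref{thm:main},
\[
\E\|\hM-\bM\|\le C\|R\|^2(v+v^2),\qquad v=\frac{\mu\sqrt d}{N}+\sqrt{\frac{\mu d}{MN}} .
\]
\end{corollary}

\begin{proof}
For a unit vector $c$, the space $\spn\{A(c)\}$ has Casimir norm at most $\mu/M$, and its cross pencil is $c^H\hM c$. Apply Theorem~\ref{thm:main} to this space with $p=d$. Since $r\le M$ and $d\le\mu M$, we get $\Lp{c^H(\hM-\bM)c}{d}\le C\|R\|^2(v+v^2)$. The unit sphere of $\mathbb{C}^d$ has a $\frac14$-net with at most $81^d$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on the net. Taking this maximum costs a factor at most $81$ in $L^d$.
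\end{proof}

\begin{proposition}[Cost]\label{prop:cost}
Let $B_1,\dots,B_d$ be any basis, with $b$ nonzero entries in total, and let $N\le M$. Given the probes, the pencil $(\hM,\mathbf{G})$ can be formed and solved in
\[
O\bigl((N+d)\,b+dMN(d+N)+d^3\bigr)
\]
operations, counting $O(d^3)$ for the eigenvalue problem as in~\cite{thornton}.
\end{proposition}

\begin{proof}
The probes are the columns of $M\times n$ matrices with $nS=X_1X_2^H$ and $nT=Y_1Y_2^H$. Put $\widetilde X=X_2(X_1^HY_1)$. Then
\[
n^2\langle SB_i,TB_j\rangle=\langle\widetilde X^HB_i,\,Y_2^HB_j\rangle,\qquad
n^2\langle SB_i,B_jT\rangle=\langle X_2^HB_iY_2,\,X_1^HB_jY_1\rangle .
\]
The other two terms of $\langle[S,B_i],[T,B_j]\rangle$ take the same form after passing to adjoints. The matrices on the right cost $O(Nb+dMN^2)$ in total, and their inner products cost $O(d^2MN)$. The matrix $\mathbf{G}$ costs $O(db)$.
\end{proof}

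For fixed $d,\kappa,\varepsilon,\eta$, the right side of~\eqref{eq:N} is bounded independently of $M$. If also $b=O(M)$, the whole computation from observations takes $O(M)$ operations.

\section{Failure of the Sample-Covariance Pencil}\label{sec:plugin}

No sharper analysis of the estimator in~\cite{thornton} could give Theorem~\ref{thm:main}. Let $M=4k$, let $E_{ab}$ be the $4\times4$ matrix units, and put
\[
R=\diag(\tfrac54,\tfrac54,1,\tfrac12)\otimes I_k,\qquad
B_1=\frac{(E_{12}+E_{21})\otimes I_k}{\sqrt{2k}},\qquad
B_2=\frac{(E_{34}+E_{43})\otimes I_k}{\sqrt{2k}} .
\]
Here $\bM=\diag(0,\frac14)$ and $\mu=2$. Thus $B_1$ commutes with $R$, and the largest possible excess is $\frac14$.

\begin{proposition}[Separation]\label{prop:plugin}
In this example take $N\le M$ real Gaussian observations, with $N$ even. Let $\widetilde A$ be a real unit minimizer of $\Fro{[\widehat R,A]}$ over $\B$, where $\widehat R$ is the sample covariance. Then
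\[
\E\exc(\widetilde A)\ge\tfrac14-C\sqrt{N/M},\qquad\text{while}\qquad\E\sin\angle(\hA,B_1)\le C/N .
\]
\end{proposition}

\begin{proof}
The second bound follows from Corollary~\ref{cor:flat} and~\eqref{eq:angle}. For the first, write $\widehat R=XX^\top/N$. The matrix $X^\top X$ is a weighted sum of four $N\times N$ Wishart matrices with $k$ degrees of freedom, and $\Tr R=M$. The standard Wishart deviation bound~\cite{vershynin} gives $X^\top X=M(I+F)$ with $\Lp{F}{2}\le C\sqrt{N/M}$. For a real unit $A=c_1B_1+c_2B_2$,
\[
\frac{N}{2M}\Fro{[\widehat R,A]}^2=\Tr(\widehat RA^2)+\frac1N\Tr(X^\top A^2XF)-\frac{\Fro{X^\top AX}^2}{MN}.
\]
We have $A^2=c_1^2B_1^2+c_2^2B_2^2$. The variables $\Tr(\widehat RB_1^2)$ and $\Tr(\widehat RB_2^2)$ have means $\frac54$ and $\frac34$, and variances at most $C/(MN)$. The second term has modulus at most $\|F\|\Tr(\widehat RA^2)$. For the third, $\Fro{X^\top AX}^2\le\sum_j\Fro{X^\top B_jX}^2$. Since $\Tr(RB_j)=0$,
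\[
\E\Fro{X^\top B_jX}^2=(N^2+N)\Tr(RB_jRB_j)\le CN^2 .
\]
So the rescaled objective differs from $\frac34+\frac12c_1^2$, uniformly in $c$, by at most a random variable of mean $O(\sqrt{N/M})$. Its minimizer therefore has $\E c_1^2\le C\sqrt{N/M}$. Finally, $\exc(A)=(1-c_1^2)/4$.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

In this section the data are $N$ independent real vectors with law $\mathcal{N}(0,R)$, and $\B$ is a real space of symmetric traceless matrices. The cross pencil is then real. Complex coefficients would bring no advantage, because the squared norm and squared residual of $A_1+iA_2$ both split into those of $A_1$ and $A_2$. Define
\[
\mathcal{E}_N(\B)=\inf_{\hA}\ \sup_{\|R-I\|\le1/2}\E_R\exc(\hA).
\]
From now on $\hA$ ranges over all estimators, possibly randomized, whose values are unit elements of $\B$. The constants $c,C,C_0,M_0$ are positive and absolute.

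\subsection{Two reductions}

\begin{lemma}[Selection with little information]\label{lem:info}
Let $\theta$ be random, and let the data have law $\mathbb{P}_\theta$ given $\theta$. Fix any law $\mathbb{P}_\ast$ and put $\mathcal{I}=\E\KL(\mathbb{P}_\theta\,\|\,\mathbb{P}_\ast)$. Suppose that $\E e^{xf_A(\theta)}\le e^{x^2/2}$ for every fixed unit $A$ and real $x$. Then every estimator satisfies $\E f_{\hA}(\theta)^2\le10\,\mathcal{I}+1.12$.
\end{lemma}

\begin{proof}
Averaging the hypothesis over $x\sim\mathcal{N}(0,\frac15)$ gives $\E e^{f_A^2/10}\le\sqrt{5/4}$. The same bound holds for $f_{\hA}$ when the data are drawn from $\mathbb{P}_\ast$ independently of $\theta$. Call this product law $\mathbb{Q}$, and call the true joint law $\mathbb{P}$. The Donsker--Varadhan inequality $\E_{\mathbb{P}}h\le\KL(\mathbb{P}\|\mathbb{Q})+\log\E_{\mathbb{Q}}e^h$, with $h=f_{\hA}^2/10$, gives the claim because $5\log\frac54<1.12$.
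\end{proof}

We next describe a class of priors on $R$. Let $m=\lfloor M/2\rfloor$ and $0<s\le\frac12$. A random parameter $\theta$ determines the following objects, measurably:
\begin{itemize}
\item an orthonormal basis of $\mathbb{R}^M$, indexed by a disjoint union $\mathcal{Y}\cup\mathcal{Z}$ with $|\mathcal{Y}|=m$;
\item weights $v_{ab}=v_{ba}\in[0,2]$ for $a\in\mathcal{Y}$ and $b\in\mathcal{Z}$;
\item a unit generator $A_\theta\in\B$.
\end{itemize}
Coordinates below refer to this basis. Given $\theta$, draw a matrix $\Gamma$ with independent rows $\gamma_b\sim\mathcal{N}(0,\Sigma_b)$, $b\in\mathcal{Z}$, where $\Sigma_b=\frac{s^2}{m}\diag(v_{ab})_{a\in\mathcal{Y}}$. An observation is $(y,\Gamma y+\xi)$. Here $y\sim\mathcal{N}(0,I_m)$, and the $\xi_b$ are independent centered Gaussians of variance $\sigma_b^2=1-\Tr\Sigma_b\ge\frac12$. Given $\theta$ and $\Gamma$, its covariance is
\begin{equation}\label{eq:prior}
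R=I+\Delta+\Delta_2,\qquad
\Delta=\begin{pmatrix}0&\Gamma^\top\\ \Gamma&0\end{pmatrix},\qquad
\Delta_2=\begin{pmatrix}0&0\\0&\Gamma\Gamma^\top-\diag(\Tr\Sigma_b)\end{pmatrix}.
\end{equation}

Let $Y\in\mathbb{R}^{N\times m}$ hold the $\mathcal{Y}$-coordinates of the sample. Given $\theta$, it is standard Gaussian. Given $\theta$ and $Y$, with $\Gamma$ integrated out, the $N$-vectors of $b$th coordinates are independent with laws $\mathcal{N}(0,I+\Xi_b)$, where
\begin{equation}\label{eq:Xi}
\Xi_b=Y\Sigma_bY^\top-(\Tr\Sigma_b)I\succeq-\tfrac12I,\qquad
\E\bigl[\Fro{\Xi_b}^2\mid\theta\bigr]=(N^2+N)\Tr\Sigma_b^2\le\frac{8s^4N^2}{m}.
\end{equation}
For $x\ge-\frac12$ we have $x-\log(1+x)\le x^2$ and $\log(1+x)-\frac{x}{1+x}\le2x^2$. Hence, for $\Xi\succeq-\frac12I$,
\begin{equation}\label{eq:KL}
\KL\bigl(\mathcal{N}(0,I+\Xi)\,\|\,\mathcal{N}(0,I)\bigr)\le\tfrac12\Fro{\Xi}^2,\qquad
\KL\bigl(\mathcal{N}(0,I)\,\|\,\mathcal{N}(0,I+\Xi)\bigr)\le\Fro{\Xi}^2 .
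\end{equation}

Put $\bar v_k=\frac1m\sum_lv_{kl}$, where $l$ runs over the block not containing $k$, and define
\begin{equation}\label{eq:q}
q_\theta(A)=2\sum_k\bar v_k(A^2)_{kk}-\frac4m\sum_{a\in\mathcal{Y},\,b\in\mathcal{Z}}v_{ab}A_{aa}A_{bb}.
\end{equation}

\begin{lemma}[Reduction to the variance profile]\label{lem:profile}
There is an absolute $s_0>0$ such that, for $s\le s_0$, every estimator satisfies
\[
\sup_R\E_R\exc(\hA)\ge s^2\Bigl(\E q_\theta(\hA)-\E q_\theta(A_\theta)-C\Bigl(s+\frac{s^2N}{M}+\frac1M\Bigr)\Bigr).
\]
The supremum is over matrices of the form~\eqref{eq:prior} with $\|R-I\|\le\frac12$. The expectations on the right are under the joint law of $\theta$, $\Gamma$ and the data.
\end{lemma}

\begin{proof}
Fix a unit symmetric $A$. Then $\Fro{[\Delta,A]}^2=2\Tr(\Delta^2A^2)-2\Tr(\Delta A\Delta A)$. Independence of the entries of $\Gamma$ gives $\E[\Delta^2\mid\theta]=s^2\diag(\bar v_k)$ and
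\[
\E[\Tr(\Delta A\Delta A)\mid\theta]=\frac{2s^2}{m}\sum_{a,b}v_{ab}(A_{aa}A_{bb}+A_{ab}^2).
\]
Therefore $F_\theta(A):=\E[\Fro{[\Delta,A]}^2\mid\theta]$ satisfies
\begin{equation}\label{eq:F}
s^2\bigl(q_\theta(A)-4/m\bigr)\le F_\theta(A)\le s^2q_\theta(A).
\end{equation}

The entries of $\Gamma$ have variance at most $2s^2/m$. By Jensen's inequality, the moments of $\|\Gamma\|$ can only increase if all variances are raised to this value. So~\eqref{eq:chevet} gives $\Lp{\Gamma}{p}\le Cs$ for $p\le8m$, conditionally on $\theta$. In particular $F_\theta(A)\le Cs^2$. Since $\|\Delta_2\|\le\|\Gamma\|^2+2s^2$, we also have
\begin{equation}\label{eq:second}
\E\sup_{\Fro{A}=1}\bigl|\Fro{[R,A]}^2-\Fro{[\Delta,A]}^2\bigr|\le\E\bigl(8\|\Delta\|\|\Delta_2\|+4\|\Delta_2\|^2\bigr)\le Cs^3 .
\end{equation}
Testing~\eqref{eq:problem} with $A_\theta$ yields $\E\lambda_1\le s^2\E q_\theta(A_\theta)+Cs^3$.

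The estimator depends on $\Gamma$ through the data, so for it we use the posterior. Given $\theta$ and the data, the rows of $\Gamma$ are independent Gaussians with covariances
\[
\Sigma_b^{1/2}\bigl(I+\sigma_b^{-2}\Sigma_b^{1/2}Y^\top Y\Sigma_b^{1/2}\bigr)^{-1}\Sigma_b^{1/2}\succeq\Bigl(1-\frac{4s^2\|Y\|^2}{m}\Bigr)\Sigma_b .
\]
Condition also on any internal randomness of $\hA$. Then $\Gamma\mapsto\Fro{[\Delta,\hA]}^2$ is a fixed positive semidefinite quadratic form. The posterior mean of $\Gamma$ contributes a nonnegative amount to its expectation. That expectation is thus at least $(1-4s^2\|Y\|^2/m)F_\theta(\hA)$. Using $\E\|Y\|^2\le C(m+N)$ with~\eqref{eq:F} and~\eqref{eq:second}, we obtain the asserted bound for the Bayes risk $\E\exc(\hA)$.

It remains to restrict the prior. Markov's inequality with $p=8m$ shows that $\|\Gamma\|\le Cs$ outside an event of probability at most $e^{-8m}$. For small $s_0$ this implies $\|R-I\|\le\frac12$. Since $\exc(\hA)\le4\|R-I\|^2$, the Cauchy--Schwarz inequality bounds the contribution of the exceptional event by $Cs^2e^{-4m}\le Cs^2/M$.
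\end{proof}

\subsection{A bound for each candidate space}

\begin{theorem}[Square-root lower bound]\label{thm:lower}
Let $\B$ be any space of real symmetric traceless matrices with $d\ge2$ and $M\ge C_0\kappa$. For every $N\ge1$,
\[
\mathcal{E}_N(\B)\ge\frac{c}{\kappa^3}\min\Bigl\{1,\frac{\sqrt d}{N}\Bigr\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the profile.} Let $\theta\sim\mathcal{N}(0,I_d)$ and $A_\theta=A(\theta)/|\theta|$. Use an eigenbasis of $A(\theta)$, with eigenvalues $a_1\ge\dots\ge a_M$. Put the even indices in $\mathcal{Y}$ and the odd indices in $\mathcal{Z}$. Let $t^2=120\nu$, let $\phi(x)=\max\{-\frac12,\min\{x,\frac12\}\}$, and set
\[
h_k=\phi(a_k/t)-\frac1M\sum_l\phi(a_l/t),\qquad v_{ab}=1+h_ah_b,\qquad
f_A(\theta)=t\Tr\bigl(\phi(A(\theta)/t)\,A\bigr).
\]
The sequence $h$ is monotone, lies in $[-1,1]$ and sums to zero. In particular $v_{ab}\in[0,2]$. As $A$ is traceless, $\sum_kh_kA_{kk}=f_A(\theta)/t$.

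Any real sequence obeys $|\sum(-1)^kx_k|\le\max|x_k|+\sum|x_k-x_{k+1}|$. So the sums of $h$ over $\mathcal{Y}$ and over $\mathcal{Z}$ are $O(1)$, and $\bar v_k=1+O(1/M)$. Now apply the identity $4xy=(x+y)^2-(x-y)^2$ to the two products of block sums in~\eqref{eq:q}. For unit $A\in\B$ this gives
\[
q_\theta(A)=2-\frac{f_A(\theta)^2}{mt^2}
+\frac1m\Bigl(\sum_k(-1)^kA_{kk}\Bigr)^2+\frac1m\Bigl(\sum_k(-1)^kh_kA_{kk}\Bigr)^2+O(1/M).
\]
The two squares are nonnegative for every $A$. For $A=A_\theta$ the diagonal is monotone and lies in $[-1,1]$. Then $(A_{kk})$ and $(h_kA_{kk})$ have bounded total variation, and both squares are $O(1)$. Hence
\begin{equation}\label{eq:qdiff}
\E q_\theta(\hA)-\E q_\theta(A_\theta)\ge\frac{\E f_{A_\theta}(\theta)^2-\E f_{\hA}(\theta)^2}{mt^2}-\frac CM .
\end{equation}

\emph{Step 2: the hidden generator.} We have $|\Tr(B_iB_jB_iB_j)|\le\Tr(B_i^2B_j^2)$. Wick's formula then gives
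\[
\E\Tr A(\theta)^4\le3\Tr\Bigl(\sum_jB_j^2\Bigr)^2\le3\nu d .
\]
Since $x\phi(x)\ge x^2-4x^4$ for all real $x$,
\[
\E\bigl[|\theta|\,f_{A_\theta}(\theta)\bigr]=\E\sum_kt\,a_k\phi(a_k/t)\ge d-\frac{12\nu d}{t^2}=0.9\,d .
\]
By the Cauchy--Schwarz inequality, $\E f_{A_\theta}(\theta)^2\ge0.81\,d$.

\emph{Step 3: the estimator.} Let $X,X'$ be symmetric, with eigenpairs $(x_k,e_k)$ and $(x'_l,e'_l)$. Then
\[
\Fro{\phi(X)-\phi(X')}^2=\sum_{k,l}\bigl(\phi(x_k)-\phi(x'_l)\bigr)^2(e_k^\top e'_l)^2\le\Fro{X-X'}^2 .
\]
So for each fixed unit $A$, the function $f_A$ is $1$-Lipschitz in $\theta$. It is also odd, hence centered. Gaussian concentration gives $\E e^{xf_A}\le e^{x^2/2}$. Take $\mathbb{P}_\ast=\mathcal{N}(0,I)^{\otimes N}$. By the chain rule, \eqref{eq:Xi}, \eqref{eq:KL} and $|\mathcal{Z}|\le2m$, we have $\mathcal{I}\le8s^4N^2$. Lemma~\ref{lem:info} yields
\[
\E f_{\hA}(\theta)^2\le80s^4N^2+1.12 .
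\]

\emph{Step 4: choice of scale.} Take $s^2=\eta\kappa^{-2}\min\{1,\sqrt d/N\}$, with $\eta$ a small absolute constant. Then $80s^4N^2\le d/8$. Also $0.81d-1.12\ge d/4$ for $d\ge2$. The first term on the right of~\eqref{eq:qdiff} is therefore at least $d/(960m\nu)\ge1/(480\kappa)$. Since $\sqrt d\le M$, the error terms in~\eqref{eq:qdiff} and Lemma~\ref{lem:profile} total at most $C(\sqrt\eta+\eta+C_0^{-1})/\kappa$. For small $\eta$ and large $C_0$, the lemma gives $\mathcal{E}_N(\B)\ge s^2/(960\kappa)$.
\end{proof}

\subsection{The logarithm and the first-order term}

\begin{theorem}[Spaces containing the diagonal]\label{thm:diag}
Let $M\ge M_0$, and let $\B$ be a real symmetric traceless space that contains all traceless diagonal matrices. For every $N\ge1$,
\[
\mathcal{E}_N(\B)\ge c\min\Bigl\{1,\frac{\sqrt{M\log M}}{N}\Bigr\}.
\]
The bound persists when the supremum is restricted to covariances with $\lambda_1=0$.
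\end{theorem}

\begin{proof}
Use the standard basis and a fixed partition. Let $\theta$ be uniform on $\mathcal{Z}$. Set $v_{ab}=0$ if $b=\theta$ and $v_{ab}=1$ otherwise. Let $A_\theta$ be the unit multiple of $e_\theta e_\theta^\top-I/M$. Then $Re_\theta=e_\theta$ and $\Delta e_\theta=0$. So $\lambda_1=0$, and $q_\theta(A_\theta)\le4/m$ by~\eqref{eq:F}.

For a unit $A\in\B$ put $x=\sum_{a\in\mathcal{Y}}A_{aa}$. Since $A$ is traceless, the second term of~\eqref{eq:q}, with its sign, equals $\frac4m(x^2+xA_{\theta\theta})\ge-\frac1m$. Also $\bar v_k\ge1-\frac1m$ for $k\ne\theta$. Thus
\[
q_\theta(A)\ge2-2(A^2)_{\theta\theta}-C/M .
\]

The numbers $(\hA^2)_{kk}$ form a probability vector. An index drawn from it equals $\theta$ with probability $\E(\hA^2)_{\theta\theta}$. Let $\mathbb{P}_\ast$ be the law of the data when all weights equal one. Given $Y$, it differs from $\mathbb{P}_\theta$ only in coordinate $\theta$. By~\eqref{eq:Xi} and the second bound in~\eqref{eq:KL}, $\KL(\mathbb{P}_\theta\|\mathbb{P}_\ast)\le8s^4N^2/m$. Fano's inequality gives
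\[
\E(\hA^2)_{\theta\theta}\le\frac{8s^4N^2/m+\log2}{\log m}.
\]
Take $s^2=\eta\min\{1,\sqrt{M\log M}/N\}$. For small $\eta$ and large $M_0$, the right side is at most $\frac12$. Moreover $s^2N/M\le\eta$. Lemma~\ref{lem:profile} then gives a worst-case excess of at least $s^2/2$.
\end{proof}

\begin{proposition}[The first-order term]\label{prop:linear}
Let $d\ge2$ and $k\ge1$ satisfy $(d+1)k\le M$. There is a $d$-dimensional real symmetric traceless space with $\nu=d/(2k)$ such that $\mathcal{E}_N(\B)\ge c\min\{1,\sqrt{\nu/N}\}$ for all $N$.
\end{proposition}

\begin{proof}
Write $\mathbb{R}^{d+1}=\mathbb{R}e_0\oplus\mathbb{R}^d$. For $x\in\mathbb{R}^d$, and $\theta$ uniform on the unit sphere of $\mathbb{R}^d$, put
\[
A(x)=\frac{(e_0x^\top+xe_0^\top)\otimes I_k}{\sqrt{2k}}\oplus0,\qquad
R_\theta=\Bigl(\bigl(I+\tfrac12e_0e_0^\top+\tau\theta\theta^\top\bigr)\otimes I_k\Bigr)\oplus I,
\]
where $\tau=\frac14\min\{1,\sqrt{d/(Nk)}\}$. The map $x\mapsto A(x)$ is an isometry, and its range has Casimir norm $d/(2k)$. For unit $x$,
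\[
\Fro{[R_\theta,A(x)]}^2=\bigl|\tfrac12x-\tau(\theta^\top x)\theta\bigr|^2=\tfrac14-\tau(1-\tau)(\theta^\top x)^2 .
\]
The excess is therefore $\tau(1-\tau)(1-(\theta^\top x)^2)$. The divergence of the data from the model with $\tau=0$ is $\frac{Nk}{2}(\tau-\log(1+\tau))\le d/64$. The variable $\sqrt d\,\theta^\top x$ is symmetric, and its even moments are at most those of a standard Gaussian. So Lemma~\ref{lem:info} applies and gives $\E(\theta^\top\widehat x)^2\le\frac{10}{64}+\frac{1.12}{d}<\frac34$ for every estimator $\widehat x$. The Bayes risk is at least $3\tau/16$.
\end{proof}

\begin{corollary}[Minimax rates]\label{cor:rates}
For Gaussian observations and real symmetric traceless candidate spaces, the following hold. The upper bounds are attained by the cross pencil when $N\ge2$.
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] For every $\B$ with $d\ge2$ and $M\ge C_0\kappa$, and every $N\le M$,
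\[
\frac{c}{\kappa^3}\min\Bigl\{1,\frac{\sqrt d}{N}\Bigr\}\le\mathcal{E}_N(\B)\le C\min\bigl\{\mu,\sqrt{\kappa\log(ed)}\bigr\}\min\Bigl\{1,\frac{\sqrt d}{N}\Bigr\}.
\]
\item[(ii)] For $M\ge M_0$ and $N\le M$, $\mathcal{E}_N(\mathcal{T}_0)$ is within absolute constant factors of $\min\{1,\sqrt{M\log M}/N\}$.
\item[(iii)] Let $M\ge M_0$, $8/M\le\nu_0\le M$ and $N\ge1$, and put $\psi=\min\{1,\sqrt{M\nu_0}/N+\sqrt{\nu_0/N}\}$. Every space with $\nu\le\nu_0$ has $\mathcal{E}_N\le C\sqrt{\log(ed)}\,\psi$, and some such space has $\mathcal{E}_N\ge c\,\psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} with $p=\log(ed)$, Corollary~\ref{cor:flat} and Example~\ref{ex:spaces}. One observation is discarded if $N$ is odd, and the case $N=1$ is trivial. The lower bounds in (i) and (ii) are Theorems~\ref{thm:lower} and~\ref{thm:diag}.

For the lower bound in (iii), first let $N\ge M$. Apply Proposition~\ref{prop:linear} with $(d,k)=(2,\lceil1/\nu_0\rceil)$ if $\nu_0\le1$, and with $(d,k)=(\min\{\lfloor2\nu_0\rfloor,M-1\},1)$ otherwise. In both cases $c\nu_0\le\nu\le\nu_0$.

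Now let $N\le M$. By Theorem~\ref{thm:lower}, it is enough to find a space with $\kappa\le2$, $\nu\le\nu_0$ and $d\ge\max\{2,cM\nu_0\}$. If $\nu_0\le1$, take the span of the orthonormal matrices $\sqrt{2/M}\,\diag(\cos(2\pi jk/M))_k$ for $1\le j\le\lfloor M\nu_0/4\rfloor$. Each has squared norm at most $2/M$. If $\nu_0>1$, take the symmetric matrices supported on pairs at cyclic distance $1,\dots,w$, where $w=\min\{\lfloor\nu_0\rfloor,\lfloor M/3\rfloor\}$. This space has $d=Mw$ and $\nu=w$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In~\cite{thornton} the size of the eigenvalue problem is free of the ambient dimension. For balanced candidate spaces, Theorem~\ref{thm:main} makes the number of observations free of it as well, and Theorem~\ref{thm:lower} shows that, for real symmetric traceless spaces, the remaining $\sqrt d$ cannot be avoided. For the tridiagonal search used there to recover the prolate, Hahn and cosine transforms, a small fixed excess takes $\Theta(\sqrt{M\log M})$ Gaussian observations in the worst case.

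The results concern the objective~\eqref{eq:problem} at additive accuracy. Identifying the generator also needs a gap, as in Corollary~\ref{cor:sample}(iii), and the tridiagonal gaps reported in~\cite{thornton} are very small. When $R$ is known and an exact kernel is wanted, the exact pencil remains the appropriate tool. At an exact symmetry with $N\gg M$, the sample-covariance pencil has excess $O(\|R\|^2M/N)$, which for very large $N$ is below our gap-free bound.

Three questions remain. The dependence on $\kappa$ in Theorem~\ref{thm:lower} has not been optimized. Among balanced spaces the factor $\sqrt{\log d}$ is absent for flat ones and present for tridiagonal matrices, and we do not know a criterion that decides each case. Finally, our lower bounds apply to observations. We claim no optimality for matrix--vector products, which may be chosen adaptively.

\end{document}
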